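\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\Rej}{\mathit{Rej}}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\Lasso}{\mathit{Lasso}}
\newcommand{\same}{\mathit{same}}
\newcommand{\some}{\mathrm{some}}
\newcommand{\new}{\mathrm{new}}
\newcommand{\req}{\mathord{?}}
\newcommand{\res}{\mathord{!}}

\title{Efficient Normalization of First-Order and Monadic\\ Second-Order Logic on Infinite Words, and Its Limits}
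\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By classical theorems of McNaughton and Thomas, every sentence of monadic second-order logic (MSO) or first-order logic (FO) over infinite words can be written as $\bigwedge_{i=1}^m(\G\F\alpha_i\vee\F\G\beta_i)$, where $\alpha_i$ and $\beta_i$ are formulas of the same logic that only speak about the past. The classical constructions are non-elementary. For LTL, Esparza, Rubio, and Sickert replaced a non-elementary normalization procedure by an efficient one. We ask whether this is also possible for FO and MSO.

We show that every sentence with $n$ nodes has an equivalent in the same logic with $O(n)$ nodes and only three unbounded quantifiers, all over positions. In particular, MSO translates into weak MSO with linear blow-up. A sentence that defines a safety, guarantee, recurrence, or persistence property has an equivalent of size $O(n)$ of the form $\G\alpha$, $\F\alpha$, $\G\F\alpha$, or $\F\G\alpha$, respectively. If a normal form with $m$ conjuncts exists at all, then there is one of size $O(m(n+\log m))$. However, already for FO the least $m$ can be a tower of exponentials of height $\Omega(n)$.
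\end{abstract}

\section{Introduction}

Around 1960, B\"uchi began the study of monadic second-order logic (MSO) on infinite words \cite{Buchi62}. A few years later, McNaughton's determinization theorem revealed that this logic needs very little access to the infinite \cite{McNaughton66}. Every sentence is a Boolean combination of statements ``infinitely many prefixes satisfy $\alpha$'', and so quantification over infinite sets can be dispensed with. In 1981, Thomas proved the corresponding normal form for first-order logic (FO) \cite{Thomas81}. Its temporal version, due to Lichtenstein, Pnueli, and Zuck \cite{LPZ85}, underlies the safety-progress hierarchy of Manna and Pnueli \cite{MP90,CMP92}.

For decades, the temporal normal forms were only available at non-elementary cost. Esparza, Rubio, and Sickert showed that Linear Temporal Logic (LTL) can in fact be normalized syntactically, with a single exponential blow-up \cite{ERS24}; see \cite{WPDV26} for a recent application. They name their classes $\Sigma_i$, $\Pi_i$, and $\Delta_i$ after the arithmetical hierarchy, and they relate their procedure to the two- and three-variable fragments of FO. This suggests a question that, to our knowledge, has not been studied:
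\begin{quote}
Is efficient normalization a privilege of temporal syntax, or can sentences of FO and MSO also be brought efficiently into the low levels of the arithmetical hierarchy?
\end{quote}
The existing work gives little reason for optimism.
\begin{itemize}
\item For MSO, the standard procedure constructs a deterministic automaton and describes its runs. Landweber's and Wagner's analyses of the automaton then give the lowest possible class \cite{Landweber69,Wagner79}; for the first-order case see \cite{Selivanov08}. The automaton has non-elementary size \cite{Stockmeyer74}.
\item Thomas avoids the construction of an $\omega$-automaton \cite{Thomas81}. However, his formula goes through the classes of a congruence on finite words, and their number is non-elementary.
\item An FO sentence can be translated into LTL by Kamp's theorem \cite{Kamp68} and then normalized as in \cite{CMP92} or \cite{ERS24}. The first step is inherently non-elementary \cite{Stockmeyer74}. The first-order characterization of safety in \cite{CGGMT23} is also obtained through temporal logic.
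\item Dawar, Grohe, Kreutzer, and Schweikardt prove non-elementary lower bounds for other normal forms of FO, among them those of the Gaifman, Feferman--Vaught, and {\L}o\'s--Tarski theorems \cite{DGKS07}.
\end{itemize}

Nevertheless, the answer is largely positive. Let $\varphi$ be a sentence of FO or MSO whose syntax tree has $n$ nodes. We prove four results. In the first three, the output belongs to the same logic as $\varphi$.
\begin{enumerate}
\item \emph{A linear normal form for all sentences} (Theorem~\ref{thm:three}). The sentence $\varphi$ has equivalents of size $O(n)$ of the forms $\exists\forall\exists\beta$ and $\forall\exists\forall\beta$, where the three quantifiers range over positions and all quantifiers of $\beta$ are bounded. Hence MSO translates into weak MSO with linear blow-up.
\item \emph{Linear normal forms for the four basic classes} (Theorem~\ref{thm:four}). If $\varphi$ defines a safety, guarantee, recurrence, or persistence property, then it is equivalent to $\G\alpha$, $\F\alpha$, $\G\F\alpha$, or $\F\G\alpha$, respectively, for a past formula $\alpha$ of size $O(n)$.
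\item \emph{Nearly optimal normal forms for the two Boolean classes} (Theorem~\ref{thm:boolean}). If the property defined by $\varphi$ can be written with $m$ reactivity conjuncts, or with $m$ obligation conjuncts, then $\varphi$ has such a form of size $O(m(n+\log m))$. For the least $m$, every normal form of that class has size at least $2m-2$.
\item \emph{Non-elementary lower bounds} (Theorems~\ref{thm:tower} and~\ref{thm:bad}). Already for FO over a fixed alphabet, the worst-case blow-up for both Boolean classes is a tower of height $\Theta(n)$. Moreover, the bad prefixes of a first-order safety sentence may only have first-order definitions of non-elementary size. So (2) cannot be obtained by describing the bad prefixes more cleverly.
\end{enumerate}
Thus the exact analogue of the $\Delta_2$ normal form of \cite{ERS24} is non-elementary, while one more alternation makes the cost linear. Our past formulas are formulas of FO or MSO, and we make no claim about the size of LTL formulas.

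All upper bounds come from one technique, which we call \emph{lasso normalization}. Instead of naming the classes of a congruence, the normal form compares infixes of the input word with each other by playing an Ehrenfeucht--Fra\"iss\'e game. In this way it finds prefixes $uv$ in which $v$ behaves like a loop, and it evaluates $\varphi$ on $uv^\omega$ without leaving the prefix $uv$. The resulting verdicts determine whether the input word satisfies $\varphi$.

Several ingredients are classical. Ramsey factorizations go back to B\"uchi, and our lassos are occurrences of the linked pairs of the algebraic theory \cite{PP04}. The representation of an $\omega$-regular language by its ultimately periodic words is studied in \cite{CNP93}. The chains of Section~\ref{sec:classes} are versions of Wagner's chains and superchains \cite{Wagner79}, in the algebraic form of Carton and Perrin \cite{CP97}. The devices for sharing repeated subformulas come from \cite{Stockmeyer74,FR79}. Our contribution is to show that lassos can be recognized and evaluated by a bounded formula of linear size, and to derive the size bounds above.

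Sections~\ref{sec:prelim} and~\ref{sec:hier} introduce the logics and the hierarchy. Section~\ref{sec:lasso} develops lasso normalization and proves (1). Section~\ref{sec:classes} proves (2) and (3), and Section~\ref{sec:lower} proves (4). Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We consider finite and infinite words over $\Sigma=2^{Ap}$, where $Ap$ is a finite set of propositions. Positions start at $0$. For an interval $I=[i,j)$, the infix of $w$ on the positions of $I$ is written $w[I]$ or $w[i,j)$. We let $\tow(0)=1$ and $\tow(i+1)=2^{\tow(i)}$.

\subsection{Syntax and semantics of FO and MSO}

Formulas of MSO are built from the atoms $a(x)$ for $a\in Ap$, $x<y$, $x=y$, and $X(x)$, using $\neg,\wedge,\vee$ and the quantifiers $\exists,\forall$ over positions and over sets of positions. Formulas of FO have no set variables. The \emph{size} of a formula is the number of nodes of its syntax tree. The language $\lang(\varphi)$ of a sentence is its set of infinite models, and $\varphi\equiv\psi$ means $\lang(\varphi)=\lang(\psi)$. \emph{Weak} MSO has the syntax of MSO, but its set quantifiers range over finite sets.

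\begin{quote}
\textbf{Convention.} We fix one of the logics FO and MSO. All formulas we construct belong to that logic. When normalizing a sentence, we take $Ap$ to be the set of propositions occurring in it.
\end{quote}

\subsection{Marks and equivalence of words}

The following notion lets us treat both logics at once. A \emph{mark} of a word $u$ is a set of positions of $u$, which is arbitrary in the case of MSO and has at most one element in the case of FO. We write $u\otimes Z$ for the word $u$ extended with a fresh proposition that holds exactly on $Z$.

A \emph{basic statement} has the form $\exists p\,\beta(p)$ or $\exists p\exists q\,(p<q\wedge\beta(p)\wedge\gamma(q))$, where $\beta$ and $\gamma$ are conjunctions of at most two propositions or mark variables. \emph{Mark formulas} are built from basic statements using Boolean connectives and quantifiers over marks. Their \emph{depth} is the nesting depth of the mark quantifiers.

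Every sentence translates into a mark sentence. Replace each variable by a mark variable, and each atom by a basic statement. For example, $a(x)$ becomes $\exists p\,(X(p)\wedge a(p))$. Then relativize the quantifiers that came from position variables to singletons; being a singleton is a Boolean combination of two basic statements. This translation is linear and preserves the quantifier depth. Moving the mark quantifiers to the front gives:

\begin{proposition}\label{prop:prenex}
Every sentence of size $n$ is equivalent to a mark sentence $Q_1Z_1\cdots Q_kZ_k\,\theta$, where $k\le n$ and $\theta$ is a Boolean combination of basic statements of size $O(n)$.
\end{proposition}

\begin{definition}
Let $u$ and $v$ be finite or infinite words over the same alphabet. We write $u\sim_0v$ if they have the same scattered subwords of length at most two. We write $u\sim_{k+1}v$ if for every mark $Y$ of $u$ there is a mark $Y'$ of $v$ with $u\otimes Y\sim_kv\otimes Y'$, and vice versa.
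\end{definition}

This is a variant of the usual Ehrenfeucht--Fra\"iss\'e equivalence, and it has the usual properties.

\begin{lemma}\label{lem:ef}
For every $k\ge0$:
\begin{enumerate}
\item $\sim_k$ is an equivalence relation that refines $\sim_0$ and has at most $\tow(O(k+|Ap|+1))$ classes.
\item If $u\sim_kv$, then $u$ and $v$ satisfy the same mark sentences of depth at most $k$.
\item If $u_i\sim_kv_i$ for all members of a finite or infinite sequence of pairs of finite words, then $u_0u_1\cdots\sim_kv_0v_1\cdots$.
\end{enumerate}
\end{lemma}
\begin{proof}
All parts are proved by induction on $k$, simultaneously for all alphabets.

(1) The $\sim_{k+1}$-class of $u$ is given by the set of $\sim_k$-classes of the words $u\otimes Y$. So each step costs one exponential and one more proposition, and $\sim_0$ has at most $2^{2\cdot4^p}$ classes for $p$ propositions. If $u\sim_{k+1}v$, then $u\otimes\emptyset\sim_0v\otimes Y'$ for some $Y'$, and erasing the mark gives $u\sim_0v$.

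(2) Basic statements are invariant under $\sim_0$, and the definition of $\sim_{k+1}$ handles a quantifier.

(3) The subwords of length at most two of a product are determined by those of its factors. For the step, split a mark of $u_0u_1\cdots$ into marks $Y_i$ of the factors, choose matching marks $Y_i'$ of the $v_i$, and take their union. By (1), $Y_i'$ is empty if $Y_i$ is. So the union is a mark in the case of FO too.
\end{proof}

We use part (3) without further mention.

\section{The Safety-Progress Hierarchy}\label{sec:hier}

\begin{definition}[\cite{MP90}]
A set $P\subseteq\Sigma^\omega$ is a \emph{guarantee} property if, for some $K\subseteq\Sigma^*$, it consists of the words with a prefix in $K$. It is a \emph{recurrence} property if, for some $K\subseteq\Sigma^*$, it consists of the words with infinitely many prefixes in $K$. The complements of these properties are the \emph{safety} and \emph{persistence} properties, respectively.

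The \emph{obligation index} of $P$ is the least $m\ge0$ such that
\begin{equation}\label{eq:index}
P=\bigcap_{l=1}^m\big(A_l\cup(\Sigma^\omega\setminus B_l)\big)
\end{equation}
for guarantee properties $A_l,B_l$. The \emph{reactivity index} is defined in the same way with recurrence properties. If the index exists, then $P$ is an \emph{obligation} or a \emph{reactivity} property, respectively.
\end{definition}

The syntactic counterparts are defined as in arithmetic. A formula is \emph{bounded} if all its quantifiers have the form $Qz\le y$ or $QZ<y$, where $y$ is another variable and $Z<y$ means $Z\subseteq[0,y)$. A \emph{past formula} is a bounded formula $\alpha(y)$ whose only free variable is $y$. Its truth value depends only on $w[0,y+1)$. We write
\[
\F\alpha:=\exists y\,\alpha(y),\quad \G\alpha:=\forall y\,\alpha(y),\quad
\G\F\alpha:=\forall t\exists y\,(t<y\wedge\alpha(y)),\quad \F\G\alpha:=\exists t\forall y\,(t<y\to\alpha(y)).
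\]
These sentences define guarantee, safety, recurrence, and persistence properties, respectively. They play the roles of the classes $\Sigma_1$, $\Pi_1$, $\Pi_2$, and $\Sigma_2$ of \cite{ERS24}.

Bounded quantification over marks is available in both logics. In FO we read $QZ<y$ as $Qz\le y$, and $Z(p)$ as $p=z$. We only use $Z(p)$ for $p<y$, and so $z=y$ represents the empty mark.

We need two versions of standard facts about the hierarchy. Let $\PP$ be a finite set of properties. Infinite words $w_1,\dots,w_j$ \emph{rise in} $\PP$ if $w_i\in P$ implies $w_{i+1}\in P$ for all $i<j$ and $P\in\PP$.

\begin{lemma}\label{lem:rise}
Let $v_1,\dots,v_j$ be nonempty finite words.
\begin{enumerate}
\item Let $\PP$ consist of guarantee properties, and let $t_1,\dots,t_j$ be finite words. There are exponents $e_1,\dots,e_{j-1}$ such that the words $w_i=t_1v_1^{e_1}\cdots t_{i-1}v_{i-1}^{e_{i-1}}\,t_iv_i^\omega$ rise in $\PP$.
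\item Let $\PP$ consist of recurrence properties, and let $u$ be a finite word. There are words $w_1,\dots,w_j$ that rise in $\PP$ such that each $w_i$ has the form $uv_{s_1}v_{s_2}\cdots$ with $\limsup_l s_l=i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Choose the exponents from left to right. Take $e_i$ so large that $t_1v_1^{e_1}\cdots t_iv_i^{e_i}$ contains a witnessing prefix for every $P\in\PP$ with $w_i\in P$.

(2) Let $V_i=\{v_1,\dots,v_i\}$ and $u_{j+1}=u$. For $i=j,\dots,1$, choose $u_i\in u_{i+1}V_i^*$ so that as many members of $\PP$ as possible are disjoint from $u_iV_i^\omega$. Let $P\in\PP$ be defined by $K\subseteq\Sigma^*$, and assume that $P$ meets $u_iV_i^\omega$. By maximality, $P$ meets $tV_i^\omega$ for every $t\in u_iV_i^*$. So we can extend any such $t$ by words of $V_i$ until it gains a new prefix in $K$.

Starting from $u_i$, do this for each of these properties in turn, append $v_i$, and repeat forever. The resulting word $w_i$ has the required form and belongs to every $P\in\PP$ that meets $u_iV_i^\omega$. For $i<j$ we have $w_i\in u_{i+1}V_{i+1}^\omega$, and so the words rise.
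\end{proof}

\begin{lemma}\label{lem:count}
Let $w_1,\dots,w_j$ rise in $\PP$, and let $P$ be a property such that $w_i\in P$ iff $i$ is even.
\begin{enumerate}
\item If $P$ is a Boolean combination of members of $\PP$, then $|\PP|\ge j-1$.
\item If $P$ has the form \eqref{eq:index} with all $A_l,B_l\in\PP$, then $j\le2m$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The set of members of $\PP$ containing $w_i$ grows strictly with $i$.

(2) If $j>2m$, then there are odd $i<i'$ such that $w_i$ and $w_{i'}$ violate the same conjunct, that is, both lie in some $B_l\setminus A_l$. Since the words rise, $w_{i+1}\in B_l\setminus A_l$. This contradicts $w_{i+1}\in P$.
\end{proof}

\section{A Normal Form of Linear Size}\label{sec:lasso}

\subsection{Lassos}

Having read a prefix $uv$ of a word $w$, we may guess that $v$ repeats forever, and ask whether $uv^\omega$ satisfies $\varphi$. For arbitrary $u$ and $v$ this idea has two defects.
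\begin{itemize}
\item The answer may be misleading. If $\varphi$ says that $a$ holds at least twice, and $v$ contains the only occurrence of $a$ in $w$, then $uv^\omega$ satisfies $\varphi$ but $w$ does not.
\item The answer may not be obtainable by quantifying inside $uv$. There is a set containing exactly every other position of $uv^\omega$. But if $v$ has odd length, no such set arises by marking $u$ and $v$ and repeating the marked $v$.
\end{itemize}
The remedy is to require that $uv$ is equivalent to $u$, and that $vv$ is equivalent to $v$. We state the second condition in a form that only mentions infixes of $w$.

\begin{definition}
A pair $(x,y)$ with $k<x<y$ is a \emph{$k$-lasso} of an infinite word $w$ if
\[
w[0,x)\sim_kw[0,y)\qquad\text{and}\qquad w[x,z)\sim_kw[z,y)\sim_kw[x,y)\ \text{ for some $z$ with }x<z<y.
\]
Its \emph{stem} is $u=w[0,x)$, its \emph{loop} is $v=w[x,y)$, and its \emph{unfolding} is $w^{x,y}:=uv^\omega$. The lasso is \emph{faithful} if $w^{x,y}\sim_kw$.
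\end{definition}

The stem and loop of a $k$-lasso satisfy $uv\sim_ku$ and $vv\sim_kv$. We also record two facts about nonempty finite words $u,e,v$:
\begin{align}
&\text{if $ee\sim_ke$ and $e$ is a prefix of $v$, then $ev\sim_kv$;}\label{eq:absorb}\\
&\text{if $ev\sim_kv$ and $ve\sim_ke$, then $uv^\omega\sim_ku(ev)^\omega=ue(ve)^\omega\sim_kue^\omega$.}\label{eq:swap}
\end{align}

\subsection{Lasso normalization I: Faithful lassos}

An infinite set $H=\{h_0<h_1<\cdots\}$ is \emph{$k$-homogeneous} for $w$ if all prefixes $w[0,h_i)$ are $\sim_k$-equivalent to each other, and so are all infixes $w[h_i,h_j)$ with $i<j$. By the pigeonhole principle and Ramsey's theorem, every infinite set of positions has a $k$-homogeneous subset. For $u=w[0,h_0)$ and $e=w[h_0,h_1)$ we then have
\begin{equation}\label{eq:hom}
ue\sim_ku,\qquad ee\sim_ke,\qquad w\sim_kue^\omega.
\end{equation}
Call a position $x>k$ an \emph{anchor} of $w$ if it is the least element of a $k$-homogeneous set.

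\begin{lemma}[Anchor Lemma]\label{lem:anchor}
All but finitely many positions of $w$ are anchors. For every anchor $x$ there are infinitely many $k$-lassos $(x,y)$, and all but finitely many of them are faithful.
\end{lemma}
\begin{proof}
An infinite set of non-anchors larger than $k$ would have a $k$-homogeneous subset, whose least element is an anchor. This proves the first statement.

Let $x=h_0<h_1<\cdots$ be $k$-homogeneous, with $u$ and $e$ as in \eqref{eq:hom}. For every $i\ge2$ the pair $(x,h_i)$ is a $k$-lasso, with $z=h_1$. Now let $(x,y)$ be any $k$-lasso with $y\ge h_1$, and let $v$ be its loop. Since $e$ is a prefix of $v$, \eqref{eq:absorb} gives $ev\sim_kv$. For large $i$, the word $v$ is a prefix of $e':=w[x,h_i)$, and $e'\sim_ke$. So \eqref{eq:absorb} gives $ve\sim_kve'\sim_ke'\sim_ke$. By \eqref{eq:swap} and \eqref{eq:hom}, we get $uv^\omega\sim_kue^\omega\sim_kw$.
\end{proof}

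\begin{example}
Let $w=ab\,abb\,abbb\cdots$ for two letters $a,b$. Every long enough block of $b$'s contains the loop of a $k$-lasso. The unfolding of such a lasso has finitely many $a$'s, so for large $k$ it is not faithful. Thus unfaithful lassos may occur infinitely often. But only finitely many of them start at any given anchor.
\end{example}

\subsection{Lasso normalization II: Quantifying inside a lasso}

We show that a quantifier over the marks of the infinite word $w^{x,y}$ can be replaced by a quantifier over marks below $y$. The replacement keeps $x$ and $y$ fixed, and so it can be iterated.

\begin{lemma}[Marking Lemma]\label{lem:mark}
Let $(x,y)$ be a $(k+1)$-lasso of $w$. Call a mark $Z\subseteq[0,y)$ \emph{legal} if $(x,y)$ is a $k$-lasso of $w\otimes Z$.
\begin{enumerate}
\item For every legal $Z$ there is a mark $Y$ of $w^{x,y}$ with $(w\otimes Z)^{x,y}=w^{x,y}\otimes Y$.
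\item For every mark $Y$ of $w^{x,y}$ there is a legal $Z$ with $(w\otimes Z)^{x,y}\sim_kw^{x,y}\otimes Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Repeat the part of $Z$ inside $[x,y)$ periodically. For FO we must check that this part is empty. The marked loop consists of two $\sim_k$-equivalent factors, and so it cannot contain exactly one marked position.

(2) Let $u$ be the stem and $v=v_1v_2$ the loop, where $v_1\sim_{k+1}v_2\sim_{k+1}v$. Choose a subset of $\{|uv^i| : i\ge0\}$ that is $k$-homogeneous for $w^{x,y}\otimes Y$. By \eqref{eq:hom}, we obtain a marked copy $u'$ of some $uv^i$, and a marked copy $e$ of some $v^j$ with $j\ge1$, such that
\[
u'e\sim_ku',\qquad ee\sim_ke,\qquad w^{x,y}\otimes Y\sim_ku'e^\omega .
\]
We have $uv^i\sim_{k+1}u$ and $v^j\sim_{k+1}v_1\sim_{k+1}v_2$. By the definition of $\sim_{k+1}$, there are marked copies $\hat u,\hat v_1,\hat v_2$ of $u,v_1,v_2$ with
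\[
\hat u\sim_ku',\qquad \hat v_1\sim_ke,\qquad \hat v_2\sim_ke .
\]
Let $Z$ be the set of marked positions of $\hat u\hat v_1\hat v_2$. In the case of FO, homogeneity implies that $e$ has no marked position. Then neither have $\hat v_1$ and $\hat v_2$, and so $Z$ is a mark.

Now $\hat v_1\hat v_2\sim_kee\sim_ke$ and $\hat u\hat v_1\hat v_2\sim_ku'e\sim_k\hat u$. Hence $Z$ is legal, and $(w\otimes Z)^{x,y}=\hat u(\hat v_1\hat v_2)^\omega\sim_ku'e^\omega$.
\end{proof}

\subsection{Lasso normalization III: The formulas $\Acc$ and $\Rej$}

Until the end of Section~\ref{sec:classes}, fix a sentence $\varphi$ of size $n$ and its form $Q_1Z_1\cdots Q_kZ_k\,\theta$ from Proposition~\ref{prop:prenex}. A \emph{lasso} is a $k$-lasso for this $k$. It is \emph{accepting} if its unfolding satisfies $\varphi$, and \emph{rejecting} otherwise. By Lemma~\ref{lem:ef}(2), a faithful lasso of $w$ is accepting iff $w\models\varphi$.

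Applying the Marking Lemma $k$ times produces $k$ legality tests, each of linear size. To avoid a quadratic blow-up, we construct a single test that receives the number $r$ of the current quantifier as an argument. In the next lemma we assume that $y>k$, that the variables $c_0,\dots,c_k$ hold the positions $0,\dots,k$, and that $Z_1,\dots,Z_k$ are marks below $y$. We write $W_r:=w\otimes Z_1\otimes\dots\otimes Z_r$, and represent an interval by two variables.

\begin{lemma}\label{lem:game}
There is a bounded formula $\Eq(r,I,J)$ of size $O(k+|Ap|+1)$ such that, for all $r\le k$ and all intervals $I,J\subseteq[0,y)$, it holds in $w$ iff $W_r[I]\sim_{k-r}W_r[J]$.
\end{lemma}
\begin{proof}
We use marks $Y_1,\dots,Y_k$ for $I$ and separate marks $Y_1',\dots,Y_k'$ for $J$, so the intervals may overlap. Let
\begin{align*}
\same(p,p')&:=\bigwedge_{a\in Ap}\big(a(p)\leftrightarrow a(p')\big)\wedge\bigwedge_{j=1}^k\big(Y_j(p)\leftrightarrow Y_j'(p')\big),\\
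E_k&:=\forall p,q\in I\ \exists p',q'\in J\ \big((p<q\to p'<q')\wedge\same(p,p')\wedge\same(q,q')\big)\\
&\qquad\wedge\ \forall p',q'\in J\ \exists p,q\in I\ \big((p'<q'\to p<q)\wedge\same(p,p')\wedge\same(q,q')\big).
\end{align*}
For $j=k,\dots,1$ define
\begin{align*}
E_{j-1}&:=\forall f\le y\ \forall S<y\ \exists Y_j<y\ \exists Y_j'<y\ (\mathit{move}_j\wedge E_j),\\
\mathit{move}_j&:=(c_j\le r\wedge Y_j=Z_j\wedge Y_j'=Z_j)\\
&\qquad\vee\ (r<c_j\wedge f<y\wedge Y_j=S)\ \vee\ (r<c_j\wedge f=y\wedge Y_j'=S),
\end{align*}
where $Y=Z$ abbreviates $\forall p<y\,(Y(p)\leftrightarrow Z(p))$.

We claim that, for $r\le j\le k$, the formula $E_j$ holds iff
\[
(w\otimes Y_1\otimes\dots\otimes Y_j)[I]\ \sim_{k-j}\ (w\otimes Y_1'\otimes\dots\otimes Y_j')[J].
\]
For $j=k$ this is the definition of $\sim_0$. In the step from $j>r$ to $j-1$, the variable $f$ selects a side, $S$ marks that side, and the mark on the other side is chosen freely. The marks of an infix are exactly the restrictions of the marks below $y$. So this is the definition of $\sim_{k-j+1}$, and the claim follows.

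For $j\le r$, the formula $\mathit{move}_j$ forces $Y_j=Y_j'=Z_j$. Hence $\Eq:=E_0$ is correct. Each of the $k$ steps adds a constant number of nodes to $E_k$.
\end{proof}

\begin{proposition}\label{prop:acc}
There are bounded formulas $\Acc(x,y)$ and $\Rej(x,y)$ of size $O(n)$ that hold in a word $w$ iff $(x,y)$ is an accepting, respectively rejecting, lasso of $w$.
\end{proposition}
\begin{proof}
Assume for the moment that $k<x<y$ and $c_j=j$ for all $j$. The formula
\[
\Lasso(r):=\Eq\big(r,[c_0,x),[c_0,y)\big)\wedge\exists z<y\,\Big(x<z\wedge\Eq\big(r,[x,z),[x,y)\big)\wedge\Eq\big(r,[z,y),[x,y)\big)\Big)
\]
says that $(x,y)$ is a $(k-r)$-lasso of $W_r$. Let $g_r$ be its truth value for $r=0,\dots,k$.

Obtain $\theta^*$ from $\theta$ by bounding all position variables strictly by $y$, and replacing the condition $p<q$ in basic statements by $p<q\vee x\le q$. The subwords of length two of an unfolding are exactly the pairs of letters at positions $p,q<y$ with $p<q$ or $x\le q$. So $\theta^*$ holds iff $W_k^{x,y}\models\theta$.

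Let $\circ_j$ be $\wedge$ if $Q_j=\exists$, and $\to$ if $Q_j=\forall$. We claim that, whenever $g_r$ is true,
\[
W_r^{x,y}\models Q_{r+1}Z_{r+1}\cdots Q_kZ_k\,\theta
\quad\text{iff}\quad
Q_{r+1}Z_{r+1}<y\,\Big(g_{r+1}\circ_{r+1}\cdots Q_kZ_k<y\,\big(g_k\circ_k\theta^*\big)\Big).
\]
We have just seen this for $r=k$. For $r<k$, apply the Marking Lemma to the $(k-r)$-lasso $(x,y)$ of $W_r$. The mark $Z_{r+1}$ is legal iff $g_{r+1}$ is true. The sentence following $Q_{r+1}Z_{r+1}$ has depth $k-r-1$, and so it is invariant under $\sim_{k-r-1}$. Hence it suffices to evaluate it on the words $W_{r+1}^{x,y}$ for legal $Z_{r+1}$, and the claim follows by downward induction.

The value $g_j$ does not depend on $Z_{j+1},\dots,Z_k$, so we can move the quantifiers to the front. Thus $(x,y)$ is an accepting lasso iff
\[
Q_1Z_1<y\cdots Q_kZ_k<y\ \Big(g_0\wedge\big(g_1\circ_1(g_2\circ_2\cdots(g_k\circ_k\theta^*))\big)\Big).
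\]
The matrix is true in exactly two cases. Either all $g_r$ and $\theta^*$ are true, or the first false $g_r$ has $r\ge1$ and $Q_r=\forall$. So the matrix is equivalent to
\[
M:=\big(\theta^*\wedge\forall r\le c_k\,\Lasso(r)\big)\ \vee\ \exists r\le c_k\,\Big(\big(\textstyle\bigvee_{j:\,Q_j=\forall}r=c_j\big)\wedge\neg\Lasso(r)\wedge\forall r'<r\,\Lasso(r')\Big).
\]
We define
\[
\Acc(x,y):=\exists c_0,\dots,c_k\le y\ \Big(c_0=0\wedge\bigwedge_{j<k}c_{j+1}=c_j+1\wedge c_k<x<y\wedge Q_1Z_1<y\cdots Q_kZ_k<y\ M\Big),
\]
where zero and successor are expressed by bounded formulas of constant size. This formula has nine copies of $\Eq$ and $O(n)$ further nodes. For $\Rej$, dualize the quantifiers $Q_j$ and negate $\theta$.
\end{proof}

\subsection{Lasso normalization IV: The normal form}

\begin{theorem}\label{thm:three}
Every sentence $\varphi$ of FO or MSO of size $n$ is equivalent, over infinite words, to sentences $\exists t\forall z\exists y\,\beta$ and $\forall t\exists z\forall y\,\beta'$ of the same logic, where $\beta$ and $\beta'$ are bounded and have size $O(n)$. Explicitly,
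\[
\varphi\ \equiv\ \exists t\,\forall z\,\exists y\ \ \forall x\le z\,\big(t<x\to\exists y'\le y\,(z<y'\wedge\Acc(x,y'))\big).
\]
\end{theorem}
\begin{proof}
For fixed $z$ there are only finitely many $x\le z$, so their witnesses $y'$ always have a common bound $y$. Hence the right-hand side says that all but finitely many positions $x$ have infinitely many accepting lassos $(x,y')$.

By the Anchor Lemma, all but finitely many positions of a word $w$ are anchors. If $w\models\varphi$, then each anchor has infinitely many accepting lassos. If $w\not\models\varphi$, then each anchor has only finitely many. This proves the equivalence. For the second form, normalize $\neg\varphi$ and negate the result.
\end{proof}

Bounded set quantifiers only range over finite sets, and so we obtain:

\begin{corollary}
Over infinite words, every MSO sentence of size $n$ is equivalent to a sentence of weak MSO of size $O(n)$.
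\end{corollary}

\section{Normalization into the Classes of the Hierarchy}\label{sec:classes}

We now show that if $\varphi$ lies in a class of the hierarchy, then a correspondingly simple inspection of its lassos suffices.

\subsection{Sequences of lassos}

A sequence $(x_1,y_1),\dots,(x_j,y_j)$ of lassos of a word is \emph{successive} if $y_i\le x_{i+1}$ for all $i<j$. It is \emph{nested} if $x_1=\dots=x_j$ and $y_1<\dots<y_j$.

\begin{lemma}\label{lem:seq}
Let $(x_1,y_1),\dots,(x_j,y_j)$ be a successive (nested) sequence of lassos of $w$, and let $\PP$ be a finite set of guarantee (recurrence) properties. There are words $w_1,\dots,w_j$ that rise in $\PP$ and satisfy $w_i\sim_kw^{x_i,y_i}$ for all $i$.
\end{lemma}
\begin{proof}
Let $u_i$ and $v_i$ be the stem and the loop of the $i$-th lasso.

In the successive case, apply Lemma~\ref{lem:rise}(1) with $t_1=u_1$ and $t_{i+1}=w[x_i,x_{i+1})$. Since $u_iv_i\sim_ku_i$ and $u_it_{i+1}=u_{i+1}$, induction gives $t_1v_1^{e_1}\cdots t_i\sim_ku_i$. So $w_i\sim_ku_iv_i^\omega$.

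In the nested case, apply Lemma~\ref{lem:rise}(2) with the common stem $u$. We have $uv_l\sim_ku$ for all $l$, and \eqref{eq:absorb} gives $v_lv_i\sim_kv_i$ for all $l\le i$. Cut $w_i=uv_{s_1}v_{s_2}\cdots$ at a point after which all indices are at most $i$, and then after each later factor with index $i$. The first piece is equivalent to $u$, and all others are equivalent to $v_i$. So $w_i\sim_kuv_i^\omega$.
\end{proof}

Given a bounded formula $C(x,y)$ that implies $x<y$, we define two past formulas:
\[
\some(C):=\exists x<y\ C(x,y),\qquad
\new(C):=\exists x<y\,\big(C(x,y)\wedge\neg\exists y'<y\ C(x,y')\big).
\]
The second holds at $y$ iff $y$ is the least witness of some $x$. Every $x$ has at most one least witness, and every $y$ serves only finitely many $x$. So $\G\F\,\new(C)$ holds iff infinitely many $x$ satisfy $\exists y\,C(x,y)$.

\subsection{The four basic classes}

\begin{theorem}\label{thm:four}
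Let $\varphi$ be a sentence of FO or MSO of size $n$.
\begin{enumerate}
\item $\lang(\varphi)$ is a guarantee property iff $\varphi\equiv\F\,\some(\Acc)$.
\item $\lang(\varphi)$ is a safety property iff $\varphi\equiv\G\,\neg\some(\Rej)$.
\item $\lang(\varphi)$ is a recurrence property iff $\varphi\equiv\G\F\,\new(\Acc)$.
\item $\lang(\varphi)$ is a persistence property iff $\varphi\equiv\F\G\,\neg\new(\Rej)$.
\end{enumerate}
The four sentences belong to the logic of $\varphi$ and have size $O(n)$.
\end{theorem}
\begin{proof}
The implications from right to left are immediate, and (2) and (4) are (1) and (3) for $\neg\varphi$. By the Anchor Lemma, every model of $\varphi$ satisfies the sentences in (1) and (3).

Conversely, let $\lang(\varphi)$ belong to the class in question, and let $w$ satisfy the corresponding sentence. In (1), take an accepting lasso of $w$ and a faithful lasso that starts after its end. In (3), take an anchor that has an accepting lasso, and a longer faithful lasso at the same anchor. In both cases, Lemma~\ref{lem:seq} with $\PP=\{\lang(\varphi)\}$ gives rising words $w_1,w_2$ with $w_1\models\varphi$ and $w_2\sim_kw$. Hence $w_2\models\varphi$, and so $w\models\varphi$.
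\end{proof}

\subsection{Obligation and reactivity}

A successive or nested sequence of lassos is a \emph{chain} if its $i$-th member is rejecting for odd $i$ and accepting for even $i$.

\begin{lemma}\label{lem:chainformula}
For every $j\ge1$ there are bounded formulas $S_j(x,y)$ and $N_j(x,y)$ of size $O(n+\log j)$ expressing that $(x,y)$ is the last lasso of a successive, respectively nested, chain of length $j$.
\end{lemma}
\begin{proof}
Let $\lambda,\mu,\kappa$ stand for pairs of variables, and bound all quantifiers below by $y$. Let $D(\lambda,\lambda')$ say that $\lambda,\lambda'$ is a successive, respectively nested, sequence consisting of one accepting and one rejecting lasso, in either order. This formula has size $O(n)$.

We define $T_\ell(\lambda,\lambda',f)$, expressing for $f\in\{0,1\}$ that there is a $D$-path with exactly $\ell+f$ steps from $\lambda$ to $\lambda'$. Let $T_0:=(f=0\wedge\lambda=\lambda')\vee(f=1\wedge D(\lambda,\lambda'))$, and for $\ell\ge1$ let
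\[
T_\ell:=\exists\mu\,\forall\kappa,\kappa',g\ \Big(\big((\kappa,\kappa',g)=(\lambda,\mu,\ell\bmod2)\vee(\kappa,\kappa',g)=(\mu,\lambda',f)\big)\to T_{\lfloor\ell/2\rfloor}(\kappa,\kappa',g)\Big).
\]
The lengths of the two paths add up to $\ell+f$, and each halving adds a constant number of nodes. The required formula is $\exists\lambda\,(\Rej(\lambda)\wedge T_{j-1}(\lambda,(x,y),0))$.
\end{proof}

For $m\ge0$ define
\begin{align*}
\mathit{Obl}_m&:=\bigwedge_{i=1}^m\big(\F\,\some(S_{2i})\vee\G\,\neg\some(S_{2i-1})\big),\\
\mathit{Rea}_m&:=\bigwedge_{i=1}^m\big(\G\F\,\new(N_{2i})\vee\F\G\,\neg\new(N_{2i-1})\big).
\end{align*}

\begin{lemma}\label{lem:nochain}
If no word has a successive chain of length $2m+1$, then $\varphi\equiv\mathit{Obl}_m$. If no word has a nested chain of length $2m+1$, then $\varphi\equiv\mathit{Rea}_m$.
\end{lemma}
\begin{proof}
Fix a word $w$. In the first case, let $j\ge0$ be the greatest length of a successive chain of $w$. In the second, let $j\ge0$ be greatest such that infinitely many positions start a nested chain of length $j$. We have $j\le2m$, and initial segments of chains are chains. So the sentence holds in $w$ iff $j$ is even.

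It remains to show that $w\models\varphi$ iff $j$ is even. Assume the contrary. Then the faithful lassos of $w$ have the verdict required of the $(j+1)$-th member of a chain. By the Anchor Lemma, we can append a faithful lasso to every successive chain, and to every nested chain that starts at an anchor. All but finitely many positions are anchors, and so in both cases this contradicts the choice of $j$.
\end{proof}

\begin{theorem}\label{thm:boolean}
Let $\varphi$ be a sentence of FO or MSO of size $n$, and let $m\ge1$.
\begin{enumerate}
\item $\lang(\varphi)$ has reactivity index at most $m$ iff $\varphi\equiv\mathit{Rea}_m$, and obligation index at most $m$ iff $\varphi\equiv\mathit{Obl}_m$. Both sentences belong to the logic of $\varphi$ and have size $O(m(n+\log m))$.
\item If the reactivity (obligation) index is exactly $m$, then $\lang(\varphi)$ is not a Boolean combination of fewer than $2m-2$ recurrence (guarantee) properties.
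\item The reactivity index is at most $\tow(O(n))$. So is the obligation index, if it exists.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Assume that the index is at most $m$. Given a chain of the corresponding kind, apply Lemma~\ref{lem:seq} to the properties $A_l,B_l$ in \eqref{eq:index}. By Lemma~\ref{lem:count}(2), the chain has length at most $2m$. So Lemma~\ref{lem:nochain} applies. The converse is immediate, and the size bound follows from Lemma~\ref{lem:chainformula}.

(2) Some word has a chain of length $2m-1$, since otherwise Lemma~\ref{lem:nochain} would give index at most $m-1$. Apply Lemmas~\ref{lem:seq} and~\ref{lem:count}(1) to this chain.

(3) Let $c\le\tow(O(n))$ be the number of classes of $\sim_k$. By Lemma~\ref{lem:nochain}, it suffices to exclude chains of length $2c+1$.

A nested chain of this length has loops $v_i\sim_kv_l$ with $i<l$. By \eqref{eq:absorb}, we have $v_iv_{i+1}\sim_kv_{i+1}$ and $v_{i+1}v_i\sim_kv_{i+1}v_l\sim_kv_l\sim_kv_i$. By \eqref{eq:swap}, the $i$-th and $(i+1)$-th lassos have equivalent unfoldings. But their verdicts differ, a contradiction.

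A successive chain of this length has odd indices $i<l$ with $w[0,x_i)\sim_kw[0,x_l)$. Each period of the word $w[0,x_i)\,w[x_i,x_l)^\omega$ contains shifted copies of the lassos $i,\dots,l-1$. The copies have the same loops as the originals and equivalent stems, so they are lassos with the same verdicts. They form arbitrarily long successive chains. By the proof of (1), the obligation index does not exist.
\end{proof}

By (1) and (2), our procedure is nearly optimal on every input: if $\varphi$ has any obligation or reactivity normal form of size $s$, then for the least $m$ ours has size $O(s(n+\log s))$. All sentences of Theorems~\ref{thm:three}, \ref{thm:four}, and~\ref{thm:boolean} can be written down in time polynomial in $n$ and $m$. The target class and the number $m$ are inputs of the procedure, which does not decide whether $\varphi$ belongs to that class.

\section{Lower Bounds}\label{sec:lower}

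In this section the logic is FO. We fix three propositions and five distinct letters $a,b,\req,\res,\$$ over them. Dropping the first disjunct of $\mathit{move}_j$ and the tests on $r$ in Lemma~\ref{lem:game}, we obtain a formula of size $O(k)$ for $w[I]\sim_kw[J]$. This formula can tell very many words apart, as the usual coding of hereditarily finite sets shows (compare \cite{FG04,DGKS07}).

\begin{lemma}\label{lem:many}
For every $n\ge4$ there are $k\in O(n)$ and $T=\tow(n)$ words $B_1,\dots,B_T\in\{a,b\}^+$ of length at most $T$ that are pairwise inequivalent under $\sim_k$.
\end{lemma}
\begin{proof}
Let $V_0=\{\emptyset\}$ and $V_i=2^{V_{i-1}}$, so that $|V_i|=\tow(i)$. Let $d_i=ba^ib$. The level-$0$ code of $\emptyset$ is the empty word. The level-$i$ code of $\{g_1,\dots,g_r\}\in V_i$ is $d_iC_1d_i\cdots C_rd_i$, where $C_l$ is the level-$(i-1)$ code of $g_l$ and the order is fixed arbitrarily. The maximal lengths satisfy $\ell_0=0$ and $\ell_i\le(\tow(i-1)+1)(\ell_{i-1}+i+2)$. This gives $\ell_n\le\tow(n)$ for $n\ge4$.

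For $h\in V_i$ we define a formula $\chi_{i,h}(p,q)$. At level $0$ it is true. At level $i\ge1$ it says, for each $g\in V_{i-1}$, that $g\in h$ iff there are $p<p'<q'<q$ such that $p',q'$ start consecutive occurrences of $d_i$ and $\chi_{i-1,g}(p',q')$ holds. Suppose that $p,q$ start two delimiters $d_{i+1}$ enclosing a level-$i$ code. By induction, $\chi_{i,h}(p,q)$ holds iff this is the code of $h$.

At level $n$, omit the bounds $p$ and $q$. The resulting sentences distinguish all level-$n$ codes. Recognizing a delimiter takes quantifier depth $O(n)$, and each level adds a constant. Now apply Lemma~\ref{lem:ef}(2).
\end{proof}

\subsection{The Boolean classes}

\begin{theorem}\label{thm:tower}
For every $n\ge4$ there are FO sentences $\rho_n$ and $\psi_n$ of size $O(n)$, over a fixed alphabet, such that:
\begin{enumerate}
\item $\lang(\rho_n)$ is not a Boolean combination of fewer than $2\,\tow(n)-1$ recurrence properties.
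\item $\lang(\psi_n)$ is an obligation property, but is not a Boolean combination of fewer than $2\,\tow(n)-1$ guarantee properties.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $k$ and $B_1,\dots,B_T$ from Lemma~\ref{lem:many}. For $B\in\{a,b\}^+$, call an infix $\req B\req$ a \emph{request} and an infix $\res B\res$ a \emph{response}, with \emph{body} $B$. A response \emph{matches} a request if their bodies are $\sim_k$-equivalent. Let $M_{2l-1}=\req B_l\req$ and $M_{2l}=\res B_l\res$ for $1\le l\le T$. In a product of these words, the only requests and responses are the factors themselves.

(1) Let $\rho_n$ say that all but finitely many requests have a later matching response. Let $\lang(\rho_n)$ be a Boolean combination of the recurrence properties in $\PP$. Apply Lemma~\ref{lem:rise}(2) with $j=2T$, the empty word $u$, and $v_i=M_1\cdots M_i$. Exactly $M_1,\dots,M_i$ occur infinitely often in $w_i$. So $w_i\models\rho_n$ iff $i$ is even, and Lemma~\ref{lem:count}(1) gives $|\PP|\ge2T-1$.

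(2) Let $\psi_n$ say that every request has a matching response somewhere in the word. Its language has the form \eqref{eq:index} with guarantee properties, with one conjunct for each class of $\sim_k$. Apply Lemma~\ref{lem:rise}(1) with $j=2T$ and $t_i=v_i=M_i$. Exactly $M_1,\dots,M_i$ occur in $w_i$, and we conclude as before.
\end{proof}

These bounds are semantic, so they hold whatever language is used for the past formulas. Together with Theorem~\ref{thm:boolean}, they show that the worst-case size of both normal forms is $\tow(\Theta(n))$, for FO and for MSO.

\subsection{Bad prefixes}

A finite word is a \emph{bad prefix} of a property if none of its infinite extensions belongs to the property. The textbook normal form of a safety property is $\G\alpha$, where $\alpha$ says that the current prefix is not bad. The formula of Theorem~\ref{thm:four}(2) may notice a violation much later, since it waits for a lasso. We show that in FO some delay is necessary for any elementary bound.

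We use H{\aa}stad's theorem \cite{Hastad86} in the following form. There is $\varepsilon>0$ such that every circuit of depth $d$ with unbounded fan-in AND and OR gates that computes the parity of $t\ge2$ bits from these bits and their negations has size at least $2^{\varepsilon t^{1/d}}$.

\begin{theorem}\label{thm:bad}
There are FO sentences $\sigma_n$ of size $O(n)$, over a fixed alphabet, that define safety properties and satisfy the following for all large $n$. Every FO past formula that holds exactly at the ends of the bad prefixes of $\lang(\sigma_n)$ has size at least $\tow(n-2)$.
\end{theorem}
\begin{proof}
Take $k$ and $B_1,\dots,B_T$ from Lemma~\ref{lem:many}, and replace each $B_l$ by a shortest word of its class. Then no two distinct prefixes of $B_l$ are equivalent, since otherwise we could delete the part between them. For $B,C\in\{a,b\}^+$, call an infix $\req B\req\res C\res$ an \emph{edge} from $B$ to $C$. The sentence $\sigma_n$ says:
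\begin{itemize}
\item[(a)] after the first $\$$, only the letters $a,b,\$$ occur;
\item[(b)] for every infix $\$B$ with $B\in\{a,b\}^+$, no proper prefix of $B$ is $\sim_k$-equivalent to $B$;
\item[(c)] every infix $\$B\$C\$$ with $B,C\in\{a,b\}^*$ is preceded somewhere by an edge from some $B'\sim_kB$ to some $C'\sim_kC$.
\end{itemize}
It has size $O(n)$. Every violation is witnessed by a finite prefix, so it defines a safety property.

By (a) and (b), a model that contains $\$$ contains it infinitely often. Let $U$ be a product of edges between the words $B_l$ and of blocks of $a$'s. The factor $\req\res$ occurs in $U$ only in the middle of the listed edges, so $U$ contains no other edges. It follows that $U\$B_l\$$ is a prefix of a model iff the graph listed in $U$ has an infinite walk from $B_l$.

Let $t=T/2-1$, and rename the words $B_l$ as vertices $(i,d)$ with $0\le i\le t$ and $d\in\{0,1\}$. Given bits $z_1,\dots,z_t$, construct $U$ as follows. For each $1\le i\le t$ and $d,d'\in\{0,1\}$, write the edge from $(i-1,d)$ to $(i,d')$ if $d'=d\oplus z_i$, and otherwise a block of $a$'s of the same length. Finally, add an edge from $(t,0)$ to itself. If $B$ is the vertex $(0,0)$, then $U\$B\$$ is a bad prefix iff $z_1\oplus\dots\oplus z_t=1$.

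The length of this word is $O(T^2)$ and does not depend on the bits, and each letter depends on at most one bit. So a formula of size $s$ for the bad prefixes unfolds into a circuit for parity of depth $O(s)$ and size $T^{O(s)}$. If $s\le\sqrt{\log_2T}$, then H{\aa}stad's theorem gives $2^{\Omega(\sqrt{\log T})}\le O((\log T)^{3/2})$, which is false for large $n$. Hence $s>\sqrt{\tow(n-1)}\ge\tow(n-2)$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Efficient normalization does not depend on temporal syntax. For FO and MSO on infinite words, two bounded formulas of linear size, recognizing the accepting and the rejecting lassos, yield closed normal forms for every class of the safety-progress hierarchy. The blow-up is linear for sentences in one of the four basic classes, and it is linear for all sentences if three unbounded quantifiers are allowed. For obligation and reactivity, the optimal size is determined up to a factor $O(n+\log m)$ by the number $m$ of conjuncts that the property itself requires, and this number can be non-elementary.

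Our formulas use linearly many variables, because they compare arbitrary infixes and share their legality tests. In contrast, Esparza, Rubio, and Sickert normalize inside LTL, and so inside the three-variable fragment. We do not know whether Theorems~\ref{thm:three} and~\ref{thm:four} hold with an elementary bound when both the input and the output are restricted to three variables.

\end{document}
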